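# On the Saturation Effect of Stacked Kernel Ridge Regression: A Rule of Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression (KRR) saturates: however smooth the regression function is, no regularization parameter brings the error below the order $n^{-2/(2+\beta)}$. We ask what can be gained by combining the fits along the regularization path linearly, and show that the signs of the weights decide. If the weights change sign at most $m-1$ times, the best error for a smooth target has order $n^{-2m/(2m+\beta)}$, however many fits are used. We find the exact constant. The only exceptions are targets involving at most $m$ distinct eigenvalues, which are learned at the rate $1/n$. For a class of infinitely smooth targets we also find the order of the error when $m$ grows with $n$. There, order $\log n$ sign changes are necessary and sufficient to remove saturation.

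## 1 Introduction

Let $(x_i,y_i)$, $i\le n$, be i.i.d. observations with $x_i\sim\mu$ and $y_i=f^*(x_i)+\xi_i$, where $f^*(x)=\mathbb E[y\mid x]$. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$, KRR estimates $f^*$ by

$$\hat f_\lambda=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2 .$$

Suppose that the eigenvalues of the kernel decay like $i^{-1/\beta}$. Li, Zhang and Lin (2023) proved that the generalization error of KRR is at least of order $n^{-2/(2+\beta)}$ for every smooth $f^*\ne0$. They illustrated this with targets that are eigenfunctions of the kernel.

These targets have a peculiar feature. If $f^*$ is an eigenfunction with eigenvalue $\lambda_i$, the population bias of KRR is parallel to $f^*$. The rescaled fit $(1+\lambda/\lambda_i)\hat f_\lambda$, with $\lambda$ fixed, therefore converges at the rate $1/n$. So in those experiments a single scalar removes saturation. Anyone who tunes KRR has many fits at hand and could attach a scalar to each. This suggests a question:

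> Which linear combinations of KRR fits escape saturation, by how much, and for which targets?

We call such a combination a *stack*. We show that what limits a stack is the number of sign changes in its weights, read in increasing order of $\lambda$. Each sign change raises the saturation level by exactly one order. Adding further fits without adding sign changes does not even improve the leading constant.

### 1.1 Related work

The saturation bound has been extended to vector-valued outputs (Meunier et al., 2024) and to large dimensions (Lu et al., 2024). The closest result is that of Li, Gan, Shi and Lin (2024). Under a regularity condition on the eigenfunctions, they find the error of a prescribed analytic spectral algorithm up to a factor $1+o_{\mathbb P}(1)$, which includes the higher-order saturation of iterated ridge regression. That result concerns one family of filters with a deterministic parameter. Our lower bounds hold simultaneously over an infinite-dimensional class of filters with unbounded weights, and need no condition on the eigenfunctions.

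Velikanov et al. (2024) observed in solvable models that the error of saturated KRR is concentrated on two spectral scales. Our proofs use these two scales.

It is known that signed combinations can help. Bach (2020) reduces the bias of ridge regression by Richardson extrapolation. Chen et al. (2015) and Kindermann and Zellinger (2023) combine Tikhonov solutions in inverse problems. Statistical aggregation often uses nonnegative weights instead (Breiman, 1996; Bellec and Yang, 2019). In proportional asymptotics, Lecoiu et al. (2026) relate the number of self-distillation steps needed for optimality to the number of covariance spikes. To our knowledge, no earlier work bounds the error of a stack through its sign pattern.

Sign changes are a classical obstruction for convolution kernels (Butzer et al., 1968; Gasser et al., 1985). From that theory, and from total positivity (Karlin, 1968), we borrow the device of multiplying by a polynomial that vanishes at the sign changes. Our upper bound for growing $m$ uses the maximally flat polynomials of Herrmann (1971). Frostig et al. (2016) earlier sharpened the ridge filter by composing it with a polynomial.

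**Notation.** We write $X=(x_1,\dots,x_n)$, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\langle g,h\rangle_n=\frac1n\sum_i g(x_i)h(x_i)$. The symbols $O_{\mathbb P},o_{\mathbb P},\Omega_{\mathbb P},\Theta_{\mathbb P}$ have their usual meaning. The positive constants $c,C$ may change from line to line. They never depend on $n$ or on the stack.

## 2 Brief review of saturation and stacking

### 2.1 Regression over a reproducing kernel Hilbert space

Let $k$ be a measurable kernel with $k(x,x)\le\kappa^2$ and separable RKHS $\mathcal H$. Its integral operator $T$, viewed on $\mathcal H$, satisfies $\langle g,Th\rangle_{\mathcal H}=\langle g,h\rangle_{L^2}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with eigenfunctions $e_i\in\mathcal H$ orthonormal in $L^2$. The space $[\mathcal H]^\alpha$ consists of the functions $f=\sum_i f_ie_i$ with $\|f\|^2_{[\mathcal H]^\alpha}=\sum_i f_i^2\lambda_i^{-\alpha}<\infty$.

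We assume throughout:

**(A)** $c_1i^{-1/\beta}\le\lambda_i\le c_2i^{-1/\beta}$ for some $\beta\in(0,1)$ and $c_1,c_2>0$.

**(B)** $f^*=\sum_i f_ie_i\in[\mathcal H]^2$.

**(C)** $\mathbb E[\xi^2\mid x]=\sigma^2>0$.

**Proposition 2.1** (Li, Zhang and Lin, 2023, Theorem 3.1). *Suppose also that $k$ is Hölder continuous on a compact subset of $\mathbb R^d$ and that $f^*\neq0$. For every deterministic $\lambda(n)\to0$,*
$$\mathbb E\big[\|\hat f_\lambda-f^*\|^2\mid X\big]=\Omega_{\mathbb P}\big(n^{-2/(2+\beta)}\big).$$

### 2.2 Stacks and their sign changes

For a finitely supported signed measure $w$ on $(0,\infty)$, put $\hat f_w=\int\hat f_\lambda\,dw(\lambda)$. Let $\mathcal W_m$ be the set of those $w$ whose nonzero weights, ordered by $\lambda$, change sign at most $m-1$ times. The number of fits, their parameters and the size of the weights are unrestricted. In particular, $\mathcal W_1$ contains all nonnegative stacks. We study

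$$\mathcal R_{n,m}=\inf_{w\in\mathcal W_m}\mathbb E\big[\|\hat f_w-f^*\|^2\mid X\big].$$

A *filter* is a function $\phi$ with $\phi(0)=0$, and its *residual* is $r=1-\phi$. With $\mathbb K$ the kernel matrix, it defines the spectral estimator $\hat f_\phi(x)=\mathbb K(x,X)\mathbb K^{+}\phi(\mathbb K/n)\mathbf y$. The filter of a stack is
$$\phi_w(t)=\int\frac{t}{t+\lambda}\,dw(\lambda).$$

Consider a residual of the form

$$r(t)=P(t)\prod_{l=1}^m\frac{\ell_l}{t+\ell_l},\qquad \deg P\le m,\quad P(0)=1,\quad \ell_l>0. \tag{1}$$

If the $\ell_l$ are distinct, partial fractions show that it belongs to a stack of $m$ fits. Otherwise it is a pointwise limit of such residuals. The error is continuous under these limits, so our infima cover all of (1). This includes iterated ridge regression, boosting and self-distillation with $m$ ridge solves and positive penalties.

## 3 Main results

The target enters through its spectral measure $\nu^*=\sum_i f_i^2\delta_{\lambda_i}$. For a measure $\nu$ on $(0,\infty)$, define

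$$\Delta_m(\nu)^2=\inf\Big\{\int p(1/t)^2\,d\nu(t):\ p\text{ a monic polynomial of degree }m\Big\}.$$

Then $\Delta_m(\nu^*)$ is finite exactly when $f^*\in[\mathcal H]^{2m}$. It is zero exactly when $\nu^*$ has at most $m$ atoms. We also set

$$\psi_\ell(t)=1-\Big(\frac{\ell}{t+\ell}\Big)^m,\qquad \mathcal N_m(\ell)=\sum_i\psi_\ell(\lambda_i)^2,$$
$$\Phi_n(\Delta)=\min_{\ell>0}\Big\{\Delta^2\ell^{2m}+\frac{\sigma^2}{n}\mathcal N_m(\ell)\Big\}.$$

**Theorem 3.1** (Rule of signs). *Fix $m\ge1$ and let $\Delta=\Delta_m(\nu^*)$.*

*i) If $0<\Delta<\infty$, then*
$$\mathcal R_{n,m}=(1+o_{\mathbb P}(1))\,\Phi_n(\Delta),\qquad \Phi_n(\Delta)\asymp n^{-\frac{2m}{2m+\beta}}.$$

*ii) If $\Delta=\infty$, then $n^{2m/(2m+\beta)}\mathcal R_{n,m}\to\infty$ in probability.*

*iii) If $\Delta=0$, then $\mathcal R_{n,m}=O_{\mathbb P}(1/n)$.*

*The upper bounds in i) and iii) need only $m$ fits.*

**Remark.** The constant in i) is explicit. With $M_j=\|f^*\|^2_{[\mathcal H]^j}$, Gram's formula gives
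$$\Delta^2=\frac{\det(M_{i+j})_{i,j=0}^{m}}{\det(M_{i+j})_{i,j=0}^{m-1}} .$$
If $\#\{i:\lambda_i>t\}\sim At^{-\beta}$ as $t\to0$, integrating this count against $d(\psi_\ell^2)$ gives $\mathcal N_m(\ell)\sim V\ell^{-\beta}$, where
$$V=A\,\Gamma(1-\beta)\Big(\frac{2\Gamma(m+\beta)}{\Gamma(m)}-\frac{\Gamma(2m+\beta)}{\Gamma(2m)}\Big).$$
Minimizing over $\ell$ yields
$$\Phi_n(\Delta)\sim\Big(1+\frac\beta{2m}\Big)\Big(\frac{2m\Delta^2}{\beta}\Big)^{\frac{\beta}{2m+\beta}}\Big(\frac{V\sigma^2}{n}\Big)^{\frac{2m}{2m+\beta}}. \tag{2}$$

In Theorem 3.1 the weights may depend on $X$ and $f^*$. In practice they also depend on the responses. The next result shows that even an oracle who sees the realized error gains nothing, provided that very small ridge parameters are excluded.

**Theorem 3.2** (Data-dependent weights). *In case i), assume also that $\mathbb E[\xi^4\mid x]\le C$. For every $a\in(1/2,1)$,*
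$$\inf\big\{\|\hat f_w-f^*\|^2:\ w\in\mathcal W_m,\ \operatorname{supp}w\subset[n^{-a},\infty)\big\}=(1+o_{\mathbb P}(1))\,\Phi_n(\Delta).$$

A smooth target with infinitely many spectral components thus saturates every fixed $m$. To find how fast $m$ must grow, we need one more assumption.

**Assumption 1.** There are $\gamma\in(0,1)$ and positive constants such that, for all $i$,
$$\lambda_i-\lambda_{i+1}\ge c\,i^{-1-1/\beta},\qquad c\,e^{-b_1i^\gamma}\le|f_i|\le Ce^{-b_2i^\gamma}.$$

**Theorem 3.3** (Growing number of sign changes). *Under Assumption 1, for any sequence $1\le m=m(n)\le\log n$,*
$$\mathcal R_{n,m}=\Theta_{\mathbb P}\Big(m^{1/\gamma}\,\min\Big\{m,\frac{\log n}{m}\Big\}^{\beta}\;n^{-\frac{2m}{2m+\beta}}\Big),$$
*with constants independent of $m$. The upper bound needs only $m$ fits. The smallest conditional risk over all filters is $\Theta_{\mathbb P}((\log n)^{1/\gamma}/n)$, and $\mathcal R_{n,m}$ has this order if and only if $m=\Omega(\log n)$.*

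**Remark.** The formula changes regime at $m\asymp\sqrt{\log n}$. Below this point, iterated ridge regression attains it. Above it, our construction gives up part of its order of accuracy to make the filter flat near zero.

The lower bounds in Theorems 3.1 and 3.3 remain true if $\mathbb E[\xi^2\mid x]\ge\sigma^2$, because the conditional risk increases with each noise variance.

### 3.1 Sketch of the proof

The complete proofs are in Appendix B. The first difficulty is that a stack can be huge on the small eigenvalues of the kernel matrix, where no concentration is available. We show that the signal on those eigenvalues has total energy $o(1/n)$. Whatever a filter does to it is then negligible against that filter's own variance. This reduces the lower bound to a sequence model, uniformly over all filters.

**The bias term.** Let $Q$ be a polynomial of degree $m-1$ such that $Q(-\lambda)$ changes sign together with $w$. Then $Qr_w$ is a polynomial of degree less than $m$ plus the Stieltjes transform of a measure of one sign. We test this identity against the $m$-th orthogonal polynomial of the spectral measure, in the variable $1/t$. The polynomial part vanishes and the rest has no cancellation. A bias of size $\Delta\ell^m$ therefore bounds a weighted mass of the measure by $\ell^m$.

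**The variance term.** Two applications of Jensen's inequality turn this mass bound into $\phi_w(t)\ge\psi_\ell(t)-o(1)$ for $t\asymp\ell$. So the stack has, asymptotically, at least the variance of $m$-times iterated ridge regression with parameter $\ell$.

**Growing $m$.** Here we use the same representation at two scales, with constants exponential in $m$. At the smaller scale most of the polynomial part is negligible. This limits how flat the filter can be and produces the factor $\min\{m,\log n/m\}$.

## 4 A worked example

Take the kernel $\min(x,y)$ on $[0,1]$ with the uniform distribution, as in the experiments of Li, Zhang and Lin. Here $\lambda_i=((i-\frac12)\pi)^{-2}$ and $\beta=1/2$. Theorem 3.1 gives the following rates.

| Target | No sign change | One | Two | Three |
|---|---|---|---|---|
| $e_2$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| $e_1+e_2$ | $n^{-4/5}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
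| $e_1+e_2+e_3$ | $n^{-4/5}$ | $n^{-8/9}$ | $n^{-1}$ | $n^{-1}$ |
| $\sum_i \exp(-\sqrt i)\,e_i$ | $n^{-4/5}$ | $n^{-8/9}$ | $n^{-12/13}$ | $n^{-16/17}$ |

For $f^*=e_1+e_2$ and $m=1$ we have $\Delta^2=2\pi^4$ and $V=1/4$. By (2), the best nonnegative stack of any size has error asymptotic to $\frac58(\pi\sigma^2/n)^{4/5}$. Two fits with opposite signs reach $O_{\mathbb P}(1/n)$.

The last target satisfies Assumption 1. Its best spectral rate is $(\log n)^2/n$, and reaching it takes order $\log n$ sign changes.

## 5 Conclusion

The saturation level of a linear combination of KRR fits is set by the sign changes of its weights. For a fixed number of sign changes we have found the rate, the constant and all exceptional targets. For a growing number, under Assumption 1, we have found the order of the error throughout the transition to unsaturated behaviour.

Our upper bounds use oracle tuning, and we have not analysed a data-driven rule that attains the constant. We also do not know whether the restriction on the support in Theorem 3.2 can be removed.

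## References

- F. Bach (2020). On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835.
- P. Bellec and D. Yang (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.
- L. Breiman (1996). Stacked regressions. *Machine Learning* 24.
- P. Butzer, R. Nessel and K. Scherer (1968). Trigonometric convolution operators with kernels having alternating signs and their degree of convergence. *Jber. Deutsch. Math.-Verein.* 70.
- J. Chen, S. Pereverzyev Jr. and Y. Xu (2015). Aggregation of regularized solutions from multiple observation models. *Inverse Problems* 31.
- R. Frostig, C. Musco, C. Musco and A. Sidford (2016). Principal component projection without principal component analysis. *ICML*.
- T. Gasser, H.-G. Müller and V. Mammitzsch (1985). Kernels for nonparametric curve estimation. *J. Roy. Statist. Soc. B* 47.
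- O. Herrmann (1971). On the approximation problem in nonrecursive digital filter design. *IEEE Trans. Circuit Theory* 18.
- S. Karlin (1968). *Total Positivity*. Stanford University Press.
- S. Kindermann and W. Zellinger (2023). A rational conjugate gradient method for linear ill-conditioned problems. arXiv:2306.03670.
- R. Lecoiu, D. Mukherjee and P. Sur (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
- Y. Li, W. Gan, Z. Shi and Q. Lin (2024). Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.
- Y. Li, H. Zhang and Q. Lin (2023). On the saturation effect of kernel ridge regression. *ICLR*. arXiv:2405.09362.
- W. Lu, H. Zhang, Y. Li and Q. Lin (2024). On the saturation effects of spectral algorithms in large dimensions. arXiv:2503.00504.
- D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton and Z. Li (2024). Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778.
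- S. Minsker (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.
- M. Velikanov, M. Panov and D. Yarotsky (2024). Generalization error of spectral algorithms. *ICLR*. arXiv:2403.11696.

## A Basic facts on spectral estimators

### A.1 Sample eigenfunctions

Let $T_X=\frac1n\sum_i k(x_i,\cdot)\otimes k(x_i,\cdot)$, so that $\langle g,T_Xh\rangle_{\mathcal H}=\langle g,h\rangle_n$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be its eigenvalues. For $\hat\lambda_j>0$, choose eigenfunctions $v_j$ orthonormal for $\langle\cdot,\cdot\rangle_n$. Then $\|v_j\|_{\mathcal H}^2=1/\hat\lambda_j$. Put

$$\theta_j=\langle f^*,v_j\rangle_n,\qquad \zeta_j=\frac1n\sum_i\xi_iv_j(x_i),\qquad \hat y_j=\theta_j+\zeta_j .$$

Write $\phi_j=\phi(\hat\lambda_j)$ and $r_j=1-\phi_j$. We have $\hat f_\phi=\sum_j\phi_j\hat y_jv_j$ and $\mathbb E[\zeta_j\zeta_l\mid X]=\sigma^2\mathbf 1_{j=l}/n$. Hence the conditional risk is

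$$\mathcal R(\phi)=\|r(T_X)f^*\|^2+\frac{\sigma^2}n\sum_j\phi_j^2\|v_j\|^2. \tag{3}$$

Under the fourth moment condition, every $X$-measurable symmetric matrix $A$ satisfies

$$\operatorname{Var}(\xi^\top A\xi\mid X)\le C\|A\|_F^2. \tag{4}$$

In particular, $\operatorname{Var}(\sum_j a_j\zeta_j^2\mid X)\le Cn^{-2}\sum_j a_j^2$ for deterministic $a_j$.

### A.2 Concentration

By independence, $\mathbb E\|T_X-T\|_{\rm HS}^2\le\kappa^4/n$ and

$$\mathbb E\|(T_X-T)h\|_{\mathcal H}^2\le\kappa^2\|h\|^2/n\qquad\text{for fixed }h\in\mathcal H. \tag{5}$$

We use the following Bernstein inequality (Minsker, 2017, in the form given in Appendix D of Li, Zhang and Lin, 2023). Let $A_i$ be i.i.d. centred self-adjoint Hilbert–Schmidt operators with $\|A_i\|_{\rm op}\le L$ and $\mathbb EA_i^2\preceq V$, where $V$ is trace class. With probability at least $1-1/n$,

$$\Big\|\frac1n\sum_i A_i\Big\|_{\rm op}\le\frac{2Lb}{3n}+\sqrt{\frac{2b\|V\|_{\rm op}}n},\qquad b=\log\frac{4n\operatorname{Tr}V}{\|V\|_{\rm op}}.$$

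Set $\tau=(\log n)^3/n$ and $\chi=(\log n)^{-1/2}$. Apply the inequality to the summands of $(T+\tau)^{-1/2}(T_X-T)(T+\tau)^{-1/2}$, with $L=\kappa^2/\tau$ and $V=LT(T+\tau)^{-1}$. The resulting bound is $O(1/\log n)$. So, with probability tending to one,

$$(1-\chi)(T+\tau)\preceq T_X+\tau\preceq(1+\chi)(T+\tau), \tag{6}$$
$$\sum_j(\hat\lambda_j-\lambda_j)^2\le\|T_X-T\|_{\rm HS}^2\le\frac{\log n}{n}. \tag{7}$$

Here (7) uses the Hoffman–Wielandt and Markov inequalities. From now on we work on this event and take $n$ large.

The indices with $\hat\lambda_j\ge\tau$ form the *head*. Those with $0<\hat\lambda_j<\tau$ form the *tail*. By (6) and the min–max principle,

$$\|h\|^2\le\frac{\|h\|_n^2+\tau\|h\|_{\mathcal H}^2}{1-\chi}\quad(h\in\mathcal H),\qquad |\hat\lambda_j-\lambda_j|\le\chi(\lambda_j+\tau). \tag{8}$$

If $h$ lies in the span of the head, then $\tau\|h\|_{\mathcal H}^2\le\|h\|_n^2$, and (6) gives

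$$\|h\|\ge(1-\chi)\|h\|_n. \tag{9}$$

### A.3 Comparison with the sequence model

**Lemma A.1.** *For $s\ge\tau$, let $f_{<s}=\mathbf 1_{[0,s)}(T_X)f^*$. Then $\sum_{\hat\lambda_j<s}\theta_j^2\le Cs^2$ and $\|f_{<s}\|\le Cs$.*

*Proof.* Since $\mathbf 1_{[0,s)}(t)\le2s/(t+\tau)$, (6) gives
$$\|f_{<s}\|_{\mathcal H}^2\le4s\langle f^*,(T+\tau)^{-1}f^*\rangle_{\mathcal H}\le4s\|f^*\|^2_{[\mathcal H]^2}.$$
The sum equals $\|f_{<s}\|_n^2\le s\|f_{<s}\|_{\mathcal H}^2$. The second claim follows from (8). ∎

**Lemma A.2.** *Let $S(\phi)=\sum_{\rm head}(r_j^2\theta_j^2+\sigma^2\phi_j^2/n)$. Uniformly over all filters,*
$$\sqrt{S(\phi)}\le(1+o(1))\sqrt{\mathcal R(\phi)}+C\tau.$$

*Proof.* We have
$$r(T_X)f^*=\sum_{\rm head}r_j\theta_jv_j+f_{<\tau}-\sum_{\rm tail}\phi_j\theta_jv_j .$$
By Cauchy–Schwarz, Lemma A.1 and (3), the last sum has norm at most
$$C\tau\Big(\sum_j\phi_j^2\|v_j\|^2\Big)^{1/2}\le C\tau\sqrt{n\mathcal R(\phi)}.$$
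Apply (9) to the first sum and to each $v_j$ in the head. This gives
$$(1-\chi)\sqrt{S(\phi)}\le\sqrt{\mathcal R(\phi)}+C\tau+C\tau\sqrt{n\mathcal R(\phi)}.$$
Finally, $\tau\sqrt n\to0$. ∎

**Lemma A.3.** *Suppose $|\phi|\le g$, where $g(0)=0$, $g$ is $\Lambda$-Lipschitz and $\Lambda^2\tau\to0$. Then*
$$\sum_j\phi_j^2\|v_j\|^2\le(1+o(1))\sum_jg(\lambda_j)^2+o(1).$$

*Proof.* By (8), $\|v_j\|^2\le(1+\tau/\hat\lambda_j)/(1-\chi)$. We have $\sum_j g(\hat\lambda_j)^2\tau/\hat\lambda_j\le\Lambda^2\tau\kappa^2\to0$. By (7), $\sum_j(g(\hat\lambda_j)-g(\lambda_j))^2\to0$. ∎

**Lemma A.4.** *Let $\ell\in[\tau,1]$ be deterministic and $R(t)=\ell/(t+\ell)$. For fixed $q$, the function $(R(T_X)^q-R(T)^q)f^*$ is $O_{\mathbb P}(n^{-1/2})$ in both $\|\cdot\|$ and $\|\cdot\|_n$.*

*Proof.* By telescoping and the resolvent identity, the function equals
$$\sum_{i=0}^{q-1}R(T_X)^i(T_X+\ell)^{-1}h_i,\qquad h_i=(T-T_X)R(T)^{q-i}f^*.$$
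Since $\|R(T)^{q-i}f^*\|\le\ell\|f^*\|_{[\mathcal H]^2}$, (5) gives $\|h_i\|_{\mathcal H}=O_{\mathbb P}(\ell/\sqrt n)$. By (8) and $(t+\tau)/(t+\ell)^2\le1/\ell$, both norms of the $i$-th term are at most $C\ell^{-1/2}\|h_i\|_{\mathcal H}$. ∎

## B Proofs of the main theorems

The deterministic lemmas used here are proved in Appendix C. In B.1–B.3, $m$ is fixed, and we put
$$\ell_n=n^{-1/(2m+\beta)},\qquad \rho_n=\ell_n^{2m}=\ell_n^{-\beta}/n.$$

The function $\psi_\ell$ is $(m/\ell)$-Lipschitz and satisfies $t/(t+\ell)\le\psi_\ell(t)\le\min\{1,mt/\ell\}$. By (A), $\mathcal N_m(\ell)\asymp\ell^{-\beta}$ for $\ell\le1$. For each $\Delta\in(0,\infty)$ and large $n$, it follows that

$$\Phi_n(\Delta)\asymp\Delta^{2\beta/(2m+\beta)}\rho_n, \tag{10}$$

with constants independent of $\Delta$. For fixed $\Delta$, the minimum is attained at some $\ell\asymp\ell_n$.

### B.1 Upper bounds for fixed $m$

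Let $\Delta<\infty$, and let $p$ attain the infimum defining it. If $\Delta>0$, let $\ell$ attain $\Phi_n(\Delta)$. If $\Delta=0$, let $\ell=1$. With $R=\ell/(t+\ell)$ and $P(t)=t^mp(1/t)$, take $r=PR^m$. This has the form (1), and

$$\|r(T)f^*\|^2\le\ell^{2m}\sum_if_i^2p(1/\lambda_i)^2=\Delta^2\ell^{2m}.$$

The identity $t^iR^m=\ell^i(1-R)^iR^{m-i}$ shows that $r$ is a polynomial in $R$ with bounded coefficients. It also shows that $|\phi|\le(1+C\ell)\psi_\ell$. Lemmas A.3 and A.4 give

$$\mathcal R(\phi)\le\big(\Delta\ell^m+O_{\mathbb P}(n^{-1/2})\big)^2+\frac{\sigma^2}n\big((1+C\ell+o(1))\mathcal N_m(\ell)+o(1)\big).$$

This proves iii) and the upper bound in i) of Theorem 3.1.

For Theorem 3.2, note that (8) gives
$$\Big\|\sum_j\phi_j\zeta_jv_j\Big\|^2\le C\sum_j\zeta_j^2\le \frac Cn\sum_i\xi_i^2.$$
So $\hat f_\phi-f^*$ is an affine function of $\xi$ whose linear part has operator norm $O(n^{-1/2})$. Using (4) for the quadratic term, the conditional variance of $\|\hat f_\phi-f^*\|^2$ is at most $C\mathcal R(\phi)/n$. Since $n\rho_n\to\infty$, Chebyshev's inequality gives the upper bound in Theorem 3.2.

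### B.2 Lower bound in Theorem 3.1

Let $\Delta\in(0,\infty]$ and $\nu^J=\sum_{i\le J}f_i^2\delta_{\lambda_i}$. The numbers $\Delta_J=\Delta_m(\nu^J)$ increase to $\Delta$. Indeed, if they stay bounded, the minimizing polynomials are bounded in $L^2$ of a fixed measure with more than $m$ atoms. They then have a convergent subsequence, and Fatou's lemma applies.

Fix $J$ with $\lambda_J>\lambda_{J+1}$ and $\Delta_J>0$. We treat two cases together, assuming the fourth moment condition in the second:

- (a) $\nu_n=\sum_{j\le J}\theta_j^2\delta_{\hat\lambda_j}$ and $z_j=\sigma^2/n$;
- (b) $\nu_n=\sum_{j\le J}\hat y_j^2\delta_{\hat\lambda_j}$ and $z_j=\zeta_j^2$.

For continuous $g$, (7) implies
$$\sum_jg(\hat\lambda_j)\theta_j^2=\langle f^*,T_Xg(T_X)f^*\rangle_{\mathcal H}\to\sum_ig(\lambda_i)f_i^2 .$$
Moreover $\hat\lambda_j\to\lambda_j$ and $\zeta_j\to0$ in probability for each $j$. Because of the gap after $\lambda_J$, in both cases $\nu_n\to\nu^J$ weakly in probability, with supports in a fixed compact subset of $(0,\infty)$.

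**Proposition B.1.** *For every $\varepsilon\in(0,1/3)$ there is $M$ with the following property. Let $W=\{j:\ell_n/M\le\lambda_j\le M\ell_n\}$. With probability tending to one, all $w\in\mathcal W_m$ satisfy*
$$\int r_w^2\,d\nu_n+\sum_{j\in W}\phi_w(\hat\lambda_j)^2z_j\ge(1-3\varepsilon)\Phi_n(\Delta_J).$$

*Proof.* Write $\Phi=\Phi_n(\Delta_J)$. We may assume that $\int r_w^2\,d\nu_n\le\Phi$. Define $\eta$ and $\ell$ by
$$\eta^2=\int r_w^2\,d\nu_n+\varepsilon\Phi=\Delta_m(\nu_n)^2\ell^{2m}.$$
Then $\ell/\ell_n$ lies in a fixed compact subset of $(0,\infty)$. For all such $\ell$, (A) gives
$$\sum_{j\notin W}\psi_\ell(\lambda_j)^2\le C(M^{-\beta}+M^{\beta-2})\ell_n^{-\beta}\le\varepsilon\mathcal N_m(\ell),$$
once $M$ is large.

For $j\in W$ we have $\hat\lambda_j=\lambda_j+o(\ell_n)$ and $\psi_\ell(\lambda_j)\ge c$. So Lemma C.3 gives, uniformly in $w$,
$$\phi_w(\hat\lambda_j)\ge\psi_\ell(\hat\lambda_j)-C\ell_n\ge(1-o(1))\psi_\ell(\lambda_j).$$

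Next,
$$\sum_{j\in W}\psi_\ell(\lambda_j)^2z_j=(1+o_{\mathbb P}(1))\frac{\sigma^2}n\sum_{j\in W}\psi_\ell(\lambda_j)^2$$
uniformly in $\ell$. This is trivial in case (a). In case (b), it holds for each fixed $\ell/\ell_n$ by (4), since $|W|\to\infty$. A finite net gives uniformity, because $\psi_{\ell'}\le\psi_\ell\le(\ell'/\ell)\psi_{\ell'}$ for $\ell\le\ell'$.

Since $\Delta_m(\nu_n)\to\Delta_J$, the left side of the claim is at least
$$(1-2\varepsilon)\Big(\Delta_J^2\ell^{2m}+\frac{\sigma^2}n\mathcal N_m(\ell)\Big)-\varepsilon\Phi\ge(1-3\varepsilon)\Phi.\qquad∎$$

The sets $\{1,\dots,J\}$ and $W$ are disjoint parts of the head. Case (a) and Lemma A.2 therefore give
$$\mathcal R_{n,m}\ge(1-o_{\mathbb P}(1))\Phi_n(\Delta_J).$$
Now let $J\to\infty$. For i), use $\Phi_n(\Delta_J)\ge(\Delta_J/\Delta)^2\Phi_n(\Delta)$. For ii), use (10). This completes the proof of Theorem 3.1. ∎

### B.3 Lower bound in Theorem 3.2

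Put $s=n^{-a}$, so that $\tau\ll s\ll n^{-1/2}$. Let $\hat S=\sum_{\rm head}(\phi_j\hat y_j-\theta_j)^2$ and $h=\sum_{\rm tail}\phi_j\hat y_jv_j$. By (9) and Lemma A.1,

$$\|\hat f_w-f^*\|\ge(1-\chi)\hat S^{1/2}-C\tau-\|h\|. \tag{11}$$

All estimates below are uniform in $w$.

**The tail is negligible.** Let $G=\sup_{0<t\le\tau}|\phi_w(t)|/t$. By (8),
$$\|h\|^2\le4\tau G^2\sum_{\rm tail}\hat\lambda_j\hat y_j^2.$$
Ky Fan's principle gives $\mathbb E\sum_{j>q}\hat\lambda_j\le\sum_{j>q}\lambda_j$. Taking $q=\lceil\tau^{-\beta}\rceil$ shows that $\sum_{\rm tail}\hat\lambda_j=O_{\mathbb P}(\tau^{1-\beta})$. Together with Lemma A.1 and $\mathbb E[\zeta_j^2\mid X]=\sigma^2/n$, this gives

$$\|h\|\le G\cdot O_{\mathbb P}(\tau^{1-\beta/2}n^{-1/2}). \tag{12}$$

For a large constant $A$ and $i=0,\dots,m$, consider the blocks
$$B_i=\{j:\ 2A^{2i}\le\lambda_j/s\le A^{2i+1}/2\}.$$
By (A), each has at least $cs^{-\beta}$ elements. By (8), $\hat\lambda_j/s\in[A^{2i},A^{2i+1}]$ on $B_i$. By Lemma A.1 and (4), with probability tending to one,
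$$\sum_{B_i}\theta_j^2\le Cs^2,\qquad\sum_{B_i}\hat y_j^2\ge cs^{-\beta}/n\qquad\text{for all }i.$$

The function $t\mapsto\phi_w(st)$ is the filter of a stack in $\mathcal W_m$ supported in $[1,\infty)$. Its polynomial $Q$ from Lemma C.1 has all $s_i\ge1$, so $c\le Q\le C$ on $[0,A^{2m+1}]$.

In each block, pick an index minimizing $|\phi_j|$. Apply Lemma C.2 to $Q(t)\phi_w(st)/t$ at the corresponding points $\hat\lambda_j/s$. It shows that some block has $|\phi_j|\ge csG$ at all its indices. Summing over that block,
$$\hat S^{1/2}\ge cGs^{1-\beta/2}n^{-1/2}-Cs.$$
With (12) and $\tau/s\to0$, we obtain $\|h\|\le o_{\mathbb P}(1)(\hat S^{1/2}+s)$.

**The head.** By (11), it remains to bound $\hat S$ from below. We may assume that $\hat S\le\Phi_n(\Delta)$. Take $\nu_n$ and $W$ from case (b), and note that
$$\phi_j\hat y_j-\theta_j=\zeta_j-r_j\hat y_j=\phi_j\zeta_j-r_j\theta_j .$$
Use the first form for $j\le J$ and the second for $j\in W$. The triangle inequality gives

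$$\hat S^{1/2}\ge\Big(\int r_w^2\,d\nu_n+\sum_W\phi_j^2\zeta_j^2\Big)^{1/2}-\Big(\sum_{j\le J}\zeta_j^2+\sum_Wr_j^2\theta_j^2\Big)^{1/2}. \tag{13}$$

Here $\sum_{j\le J}\zeta_j^2=O_{\mathbb P}(1/n)$. The first form also gives $\|r_w\|_{L^2(\nu_n)}\le C\ell_n^m$ with probability tending to one. So $|r_j|\le C$ on $W$, by Lemma C.3.

With $R=\ell_n/(t+\ell_n)$, Lemma A.4 gives
$$\sum_W\theta_j^2\le C\|R(T_X)^{m+1}f^*\|_n^2\le C\|R(T)^{m+1}f^*\|_n^2+O_{\mathbb P}(1/n).$$
By dominated convergence,
$$\mathbb E\|R(T)^{m+1}f^*\|_n^2\le\rho_n\sum_if_i^2\lambda_i^{-2m}R(\lambda_i)^2=o(\rho_n).$$

The second bracket in (13) is thus $o_{\mathbb P}(\rho_n)$. Apply Proposition B.1 to the first, and let $\varepsilon\to0$ and $J\to\infty$. ∎

### B.4 Proof of Theorem 3.3

In this subsection constants do not depend on $m$. Put
$$m'=\min\{m,(\log n)/m\},\qquad D_*=m^{1/\gamma}(m')^\beta n^{\beta/(2m+\beta)}.$$
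The first claim is that $\mathcal R_{n,m}=\Theta_{\mathbb P}(D_*/n)$.

**Upper bound.** Let $q=\lfloor m^2/(2\log n)\rfloor$ and $p=m-q\ge m/2$. For a small constant $\varepsilon$, set
$$\ell=\varepsilon\,m^{-1/(\beta\gamma)}n^{-1/(2m+\beta)},\qquad R=\frac\ell{t+\ell},\qquad r=\sum_{j=0}^q\binom mj(1-R)^jR^{m-j}.$$
This residual has the form (1). It equals the probability that a $\mathrm{Bin}(m,1-R)$ variable is at most $q$. From $r\le2^mR^p$ and Markov's inequality,
$$0\le r(t)\le\min\{1,(4\ell/t)^p\},\qquad0\le\phi(t)\le\min\{1,2m't/\ell\}.$$
By Lemma A.3 and (A), the variance is $O((m'/\ell)^\beta/n)=O(D_*/n)$.

For the bias, split $e_i$ according to whether the spectrum of $T_X$ lies above or below $\lambda_i/2$. On the lower part, use $(\lambda_i-T_X)e_i=(T-T_X)e_i$. This gives
$$\|r(T_X)e_i\|_{\mathcal H}\le(8\ell/\lambda_i)^p\lambda_i^{-1/2}+2\lambda_i^{-1}\|(T-T_X)e_i\|_{\mathcal H}.$$
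Multiply by $|f_i|$ and sum over $i$. By (5), the second terms contribute $O_{\mathbb P}(n^{-1/2})$. The first terms contribute at most
$$(C\ell)^p\sup_i i^{p/\beta}e^{-b_2i^\gamma/2}\le\big(C\ell\,m^{1/(\beta\gamma)}\big)^p=(C\varepsilon)^pn^{-p/(2m+\beta)}.$$
Since $n^{q/(2m+\beta)}\le e^{m/4}\le e^p$, this is at most $n^{-m/(2m+\beta)}$ for small $\varepsilon$. As $\|\cdot\|\le\kappa\|\cdot\|_{\mathcal H}$, the squared bias is $O_{\mathbb P}(D_*/n)$.

**A lower bound for all filters.** Let $I_n=\lfloor(\log n/(5b_1))^{1/\gamma}\rfloor$. For $j\le I_n$ we have $|f_j|\ge cn^{-1/5}$, and the eigenvalue gaps are at least a negative power of $\log n$.

The Davis–Kahan theorem bounds the difference between the $j$-th eigenprojections of $T_X$ and $T$ by $C\|T_X-T\|_{\rm op}$ divided by the gap. With (7), this gives
$$\big||\theta_j|-|f_j|\big|\le n^{-1/2}(\log n)^C,$$
so $|\theta_j|\ge|f_j|/2\ge\sigma/\sqrt n$. Since $r_j^2+\phi_j^2\ge1/2$, every filter satisfies

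$$S(\phi)\ge\sigma^2I_n/(2n). \tag{14}$$

**Lower bound for stacks.** Let $I=\max\{4m,\lceil c_0m^{1/\gamma}\rceil\}$, with $c_0$ so small that $2I\le I_n$. This is possible because $m\le\log n$ and $\gamma<1$. Note that $I\asymp m^{1/\gamma}$.

We first find grids in the sense of Lemma C.4. Suppose that $4m\le D\le CD_*$. Any set of at least $D/2$ indices in $[D,2D]$ contains $m+1$ indices at mutual distance at least $D/(8m)$. By Assumption 1, their eigenvalues are separated by $cD^{-1/\beta}/m$, which is much larger than the error in (7). Hence their values $\hat\lambda_j/\hat\lambda_{2D}$ form a grid, with constants $B,g$ independent of $D$ and $m$.

By (A) and (7), there are also constants $A_0\ge1$ and $B'$ such that
$$\hat\lambda_j/\hat\lambda_{2D}\in[2B,B']\qquad\text{for }j\in[D/A_0,2D/A_0].$$

Given $w\in\mathcal W_m$, put $D=\lceil AnS(\phi_w)/\sigma^2\rceil$, where $A\ge16A_0$ is a large constant. By (14), $D\ge AI$. By Lemma A.2 it suffices to prove $D\ge cD_*$, so assume that $D\le D_*$.

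At most $4D/A\le D/(4A_0)$ indices in the head have $|\phi_j|>1/2$. So $|\phi_j|\le1/2$ on at least half of $[D,2D]$, and at some index in $[D/A_0,2D/A_0]$. For $j\in[I,2I]$,
$$|r_j|\le2\sqrt{S(\phi_w)}/|f_j|\le C^m\sqrt{D/n}.$$

Let $Z=D/I$ and $x=\hat\lambda_{2D}/\hat\lambda_{2I}\asymp Z^{-1/\beta}$. For large $A$, Lemma C.4 applies to the stack with filter $t\mapsto\phi_w(\hat\lambda_{2I}t)$. Writing $u=\min\{m,\log(1/x)\}\in[1,m]$, it gives
$$(IZ/n)^{1/(2m)}\ge c\,Z^{-1/\beta}u .$$
Both $I^{1/m}$ and $u^{1/m}$ are bounded. Solving for $Z$ therefore yields
$$Z\ge c\,u^\beta n^{\beta/(2m+\beta)}.$$

In particular $\log(1/x)\ge(\log n)/(2m+\beta)-C$. Since also $\log(1/x)\ge1$, we get $u\ge cm'$. Hence $D=IZ\ge cD_*$, which proves the first claim.

**The remaining claims.** By (14), Lemma A.2 and the case $m=\lfloor\log n\rfloor$, the best risk over all filters has order $(\log n)^{1/\gamma}/n$. The same holds for $\mathcal R_{n,m}$ when $m\ge\log n$, by monotonicity in $m$.

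For $m=(\log n)/z$ with $z\ge1$, the ratio $D_*/(\log n)^{1/\gamma}$ lies between $z^{-1/\gamma}e^{\beta z/3}$ and $z^{\beta}e^{\beta z/2}$. It is bounded exactly when $z$ is bounded. ∎

## C Approximation lemmas

Let $\mathcal F_k$ be the class of functions
$$F(t)=P(t)+\int\frac{d\omega(\lambda)}{t+\lambda},$$
where $\deg P<k$ and $\omega$ is a finitely supported measure of constant sign on $(0,\infty)$. We write $|\omega|$ for its total variation.

**Lemma C.1.** *For $w\in\mathcal W_m$ there are $s_1,\dots,s_{m-1}\ge\min\operatorname{supp}w$ such that, with*
$$Q(t)=\prod_{i=1}^{m-1}\frac{t+s_i}{1+s_i},$$
*both $Qr_w$ and $Q\phi_w/t$ lie in $\mathcal F_m$, with measures supported in $\operatorname{supp}w$. Moreover, $Q(t)\ge t^{m-1}$ on $[0,1]$ and $Q(t)\le t^{m-1}$ on $[1,\infty)$.*

*Proof.* Put one $s_i$ in each gap of the support where $w$ changes sign, and the others to the right of the support. Then $Q(-\lambda)\,dw(\lambda)$ has constant sign. Now use
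$$r_w(t)=1-\int dw+\int\frac{\lambda\,dw}{t+\lambda},\qquad\frac{\phi_w(t)}t=\int\frac{dw}{t+\lambda},$$
and the fact that $(Q(t)-Q(-\lambda))/(t+\lambda)$ is a polynomial in $t$. The bounds on $Q$ hold factor by factor. ∎

Let $F\in\mathcal F_k$ and $t_0,\dots,t_k\ge1$, with repetitions allowed. Put $\Pi(t)=\prod_i(t_i-t)$. The same polynomial division gives

$$F=L+\Pi N,\qquad N(t)=\int\frac{d\hat\omega(\lambda)}{t+\lambda},\qquad d\hat\omega=\frac{d\omega}{\Pi(-\lambda)}. \tag{15}$$

Here $L$ is a polynomial of degree at most $k$ whose coefficient of $t^k$ is $\pm|\hat\omega|$.

**Lemma C.2.** *Suppose that $1\le t_0<\dots<t_k\le B$, that $t_{i+1}-t_i\ge g/k$, and that $|F(t_i)|\le\eta$. With $C=C(B,g)$, we have $|\hat\omega|\le C^k\eta$, and $|L(z)|\le C^k\eta$ for complex $|z|\le B$. Moreover,*
$$|F(t)|\le C^k\eta\Big(1+\frac1{t+\min\operatorname{supp}\omega}\Big),\qquad0\le t\le B.$$

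*Proof.* The polynomial $L$ interpolates $F$ at the $t_i$, and
$$\sum_i\prod_{j\ne i}|t_i-t_j|^{-1}\le\Big(\frac kg\Big)^k\sum_i\frac1{i!\,(k-i)!}\le\Big(\frac{2e}g\Big)^k .$$
Lagrange's formula now bounds $L$ and its leading coefficient. The last claim follows from (15). ∎

The next lemma gives the exact constant.

**Lemma C.3.** *Let $\nu$ be a finitely supported positive measure on $[a,b]\subset(0,\infty)$ with more than $m$ atoms. Let $w\in\mathcal W_m$, let $\eta>0$ satisfy $\|r_w\|_{L^2(\nu)}\le\eta$, and put $\ell^m=\eta/\Delta_m(\nu)$. For $0<t\le a$,*
$$r_w(t)\le\Big(\frac\ell{t+\ell}\Big)^m+\frac{C\eta}{t^{m-1}},\qquad|r_w(t)|\le\frac{C\eta}{t^m}.$$
*The constant depends only on $m,a,b,\nu$. It stays bounded along measures converging weakly to one with more than $m$ atoms.*

*Proof.* By rescaling $t$, assume that $a=1$. Write $\Delta=\Delta_m(\nu)$. Apply (15) to $F=Qr_w$ with $\Pi(t)=(1-t)^{m+1}$.

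*Step 1: $|\hat\omega|\le\ell^m$.* Let $u=1/t$, and let $p$ be the monic orthogonal polynomial of degree $m$ in $u$ for $\nu$. It has norm $\Delta$, and its zeros $u_1,\dots,u_m$ lie in $(0,1]$. The function $v=u^{m-1}p(u)$ is orthogonal to all polynomials in $t$ of degree less than $m$.

For $\lambda>0$, the polynomial $u^m-p(u)/\prod_i(1+\lambda u_i)$ vanishes at $u=-1/\lambda$. Its quotient by $1+\lambda u$ has degree less than $m$, so it is orthogonal to $p$. Therefore
$$\int\frac{v\,d\nu}{t+\lambda}=\int\frac{u^mp(u)}{1+\lambda u}\,d\nu=\int\frac{p(u)^2\,d\nu}{(1+\lambda u)\prod_i(1+\lambda u_i)}\ge\frac{\Delta^2}{(1+\lambda)^{m+1}}.$$
Since $\omega$ has constant sign and $Q\le t^{m-1}$ on $[1,b]$, Cauchy–Schwarz gives
$$\Delta^2|\hat\omega|\le\Big|\int vQr_w\,d\nu\Big|\le\Delta\eta .$$

*Step 2: the polynomial part.* By Step 1, $L=Qr_w-\Pi N$ has $L^2(\nu)$ norm at most $C\eta$. The moment matrix of $\nu$ of order $m+1$ is positive definite, so $|L|\le C\eta$ on $[0,1]$. The constants depend continuously on finitely many moments of $\nu$, which gives the stated uniformity.

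Since $Q\ge t^{m-1}$ on $(0,1]$ and $|N|\le\ell^m/t$, the second inequality follows. So does the first if $\hat\omega\le0$.

*Step 3: the case $\hat\omega\ge0$, $\hat\omega\neq0$.* Apply Jensen's inequality to the concave function $\lambda\mapsto\lambda/(t+\lambda)$ and the probability measure $d\hat\omega/(\lambda N(0))$. With Step 1, this gives
$$N(t)\le\frac{N(0)}{1+tN(0)/\ell^m}.$$
The right side is increasing and 1-Lipschitz in $N(0)$. Since $r_w(0)=1$, we have $N(0)=Q(0)-L(0)\le Q(0)+C\eta$. Hence
$$N(t)\le\frac{Q(0)}{1+td_m}+C\eta,\qquad d_m=Q(0)/\ell^m.$$

For $i<m$ put $d_i=(1+s_i)/s_i$. Then $\prod_{i=1}^md_i=\ell^{-m}$ and
$$\frac{Q(t)}{Q(0)}=\prod_{i<m}(1-t+td_i)\ge(1-t)^{m-1}\prod_{i<m}(1+td_i).$$
Substituting in (15), we obtain
$$r_w(t)\le\prod_{i=1}^m(1+td_i)^{-1}+\frac{C\eta}{t^{m-1}}.$$
The product is at most $(1+t/\ell)^{-m}$, because $z\mapsto\log(1+te^z)$ is convex. ∎

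The last lemma is uniform in $m$.

**Lemma C.4.** *Fix $B\ge2$, $B'\ge2B$ and $g>0$. Call a set of $m+1$ points in $[1,B]$ with gaps at least $g/m$ a grid. There are $c>0$ and $x_0\in(0,1/e)$, depending only on $B,B',g$, such that the following holds. Let $w\in\mathcal W_m$ and $0<x\le x_0$, and suppose that*

- *$|r_w|\le\eta$ on a grid;*
- *$|\phi_w|\le1/2$ on $x$ times a grid, and at one point $x_1\in[2Bx,B'x]$.*

*Then $\eta^{1/m}\ge c\,x\min\{m,\log(1/x)\}$.*

*Proof.* Take $x_0=(2B')^{-2}$, so that $x_1\le1/4$. Apply (15) and Lemma C.2 to $Qr_w$ on the first grid, and divide by $\Pi$. This gives
$$q\,r_w=G+N,\qquad q=Q/\Pi,\qquad G=L/\Pi .$$
Here $|\hat\omega|\le C^m\eta$, and $G$ is analytic with $|G|\le C^m\eta$ on $|z|\le1/2$. On $[0,1)$, the function $q$ is increasing and $q\ge Q/B^{m+1}$.

Define $U$ by $\eta=U^mxQ(x)$. Evaluating at $x_1$ gives
$$q(x)/2\le q(x_1)r_w(x_1)\le C^m\eta/x,$$
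so $U\ge c$.

Put $K=1+\sum_{i<m}x/(x+s_i)\in[1,m]$. By the inequality of arithmetic and geometric means,
$$\frac1{xQ(x)}\le\Big(1+\frac1x\Big)\prod_{i<m}\Big(1+\frac1{x+s_i}\Big)\le\Big(1+\frac K{mx}\Big)^m .$$
Therefore

$$\eta^{1/m}\ge\frac{Ux}{x+K/m}. \tag{16}$$

It remains to bound $K$. Let $G_k$ be the Taylor polynomial of $G$ at zero of degree $k-1$. For $0\le t\le x_1$, Cauchy's estimates give
$$|G(t)-G_k(t)|\le2C^m\eta\,(2B'x)^k\le\tfrac14(C_1U)^mx^{k/2}q(x),$$
where $C_1$ is chosen so large that $C_1U\ge e$. Take
$$k=\Big\lceil\frac{2m\log(C_1U)}{\log(1/x)}\Big\rceil,$$
so that this error is at most $q(x)/4$.

We claim that $K\le Ck$. This is clear if $k\ge m$. Otherwise, take every $\lfloor m/k\rfloor$-th point of the scaled grid. This yields $k+1$ points of $[x,Bx]$ with gaps at least $xg/(2k)$.

The function $G_k+N$ belongs to $\mathcal F_k$. Its modulus is at most $2q(Bx)$ at these points, and its value at $x_1$ is at least $q(x_1)/4$. After rescaling by $x$, Lemma C.2 with constants $B'$ and $g/2$ gives $q(x_1)\le C^kq(Bx)$. On the other hand,
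$$\frac{q(x_1)}{q(Bx)}\ge\frac{Q(2Bx)}{Q(Bx)}\ge\prod_{i<m}\Big(1+\frac x{x+s_i}\Big)\ge2^{K-1}.$$
This proves the claim.

Using $U\ge c$, we conclude that
$$x+\frac Km\le x+\frac Cm+\frac{C\log(C_1U)}{\log(1/x)}\le\frac{CU}{\min\{m,\log(1/x)\}}.$$
Substituting in (16) completes the proof. ∎
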